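# Beyond BELM: The Query Cost of Exact Inversion in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact inversion recovers the initial state of a diffusion sampler from its output. Wang et al. showed that a linear multistep sampler has an exact inverse if it satisfies a bidirectional explicit constraint (BELM). We ask whether this constraint is necessary, and what inversion costs without it. The network is a black box, arithmetic is exact, and cost is the number of network calls.

Our first result concerns real-analytic samplers with $N$ calls that are diffeomorphisms for all smooth networks below a given Lipschitz bound. Either the same $N$ calls, suitably reordered, invert the sampler, or no finite number of calls does, even with randomization. In particular, BELM samplers are the only explicit linear multistep methods with an exact inverse.

Without analyticity the dichotomy fails. Every sampler that is injective for all smooth Lipschitz networks can be inverted with $N(N+1)/2$ calls, and some smooth samplers need exactly that many for deterministic inversion. In dimension at least $N^2$, we construct smooth samplers that are volume-preserving diffeomorphisms for all these networks and still need $\Omega(N^2/\log^2N)$ calls for deterministic inversion. Appending one to O-BELM changes its output arbitrarily little and makes inversion almost quadratically more expensive than sampling.

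## 1 Introduction

Diffusion models generate data by transporting noise along the solution of a differential equation [9, 15]. Applications such as image editing also need the opposite map, from a sample to the state that produced it. For DDIM [14], this map is defined by implicit equations, which can be solved approximately by iteration [10].

Exact inversion samplers avoid the iteration. EDICT [17] and BDIA [19] were early examples for diffusion models. Wang et al. [18] placed both in the family of Bidirectional Explicit Linear Multi-step (BELM) samplers, whose update can be solved explicitly for either end state. They proved that this constraint is sufficient for exact inversion, and identified it as the essential ingredient. Later work obtained higher orders [4, 12] or gave up exactness for stability [2]. All the exact constructions just mentioned are inverted by repeating the sampler's own network calls.

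This leaves the converse open. A sampler might have an exact inverse that evaluates the network elsewhere, or more often. Such an inverse would escape the bidirectional explicit constraint.

In this paper, we study the cost of exact inversion for arbitrary black-box samplers. For real-analytic samplers that are diffeomorphisms on a Lipschitz class of networks, we prove the converse. A directed graph on the $N$ calls decides whether inversion takes at most $N$ calls or is impossible with finitely many. For explicit linear multistep methods, the graph test is exactly the BELM constraint.

We then show that the converse is false for smooth samplers, and measure the failure. Among samplers that are injective for all smooth Lipschitz networks, the worst deterministic inversion cost is exactly $N(N+1)/2$. Among smooth diffeomorphisms in dimension at least $N^2$, it is quadratic up to a factor $\log^2N$. The hard diffeomorphism is triangular for every network, but the order of its coordinates depends on the network, and the inverter has to discover that order.

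The quadratic upper bound adapts a classical argument about certificates [5, 13, 16]. The quadratic lower bounds build on pointer constructions from query complexity [1, 8]. Those constructions give Boolean functions. The additional work here is to obtain a smooth map that remains injective, or bijective, for every network. Appendix C.1 gives the comparison in detail.

## 2 Preliminaries

### 2.1 Diffusion ODE and DDIM

We use the scaled state and noise level of [18], in which the diffusion ODE is
$$\mathrm dx=\varepsilon(x,\sigma)\,\mathrm d\sigma,\qquad x\in\mathbb R^d .$$
For a grid $\sigma_0<\sigma_1<\cdots$ with $h_i=\sigma_i-\sigma_{i-1}$, DDIM is $x_{i-1}=x_i-h_i\varepsilon(x_i,\sigma_i)$.

For $0<L\le\infty$, let $\mathcal F_L$ be the set of smooth networks $\varepsilon:\mathbb R^{d+1}\to\mathbb R^d$ with $\sup\|\partial_x\varepsilon\|<L$. Thus $\mathcal F_\infty$ contains all smooth networks that are Lipschitz in $x$. We use three elementary facts.

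- The class $\mathcal F_L$ is convex and contains $0$.
- If $\varepsilon\in\mathcal F_L$ and $\varphi$ is smooth with compact support, then $\varepsilon+s\varphi\in\mathcal F_L$ for small $|s|$.
- Any finite table of values at distinct points is matched by a network in $\mathcal F_\infty$.

### 2.2 BELM Samplers

An explicit linear $k$-step method computes, for $i=r,\dots,1$,
$$x_{i-1}=\sum_{j=1}^k a_{i,j}x_{i-1+j}+\sum_{j=1}^k b_{i,j}h_{i-1+j}\,\varepsilon(x_{i-1+j},\sigma_{i-1+j}).\tag{1}$$
It maps the $k$ starting states to the $k$ final states. It is a BELM sampler if $b_{i,k}=0$ for all $i$. If also $a_{i,k}\ne0$ for all $i$, each step can be solved for $x_{i-1+k}$, which gives exact inversion [18, Proposition 2]. O-BELM is the case $k=2$ with
$$a_{i,2}=\frac{h_i^2}{h_{i+1}^2},\qquad a_{i,1}=1-a_{i,2},\qquad b_{i,1}=-\frac{h_i+h_{i+1}}{h_{i+1}} .$$

## 3 The Generic Exact Inversion Problem

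In this section, we define general samplers and their inversion cost. We then characterize exact inversion for analytic samplers and recover BELM as the multistep case.

**Samplers as query algorithms.** An *$N$-call sampler* $S$ on $\mathbb R^n$ consists of maps $Q_1,\dots,Q_N,Y$. Its *run* with input $z$ and network $\varepsilon$ is
$$q_j=Q_j(z,v_1,\dots,v_{j-1}),\qquad v_j=\varepsilon(q_j),\qquad y=\Phi_\varepsilon(z)=Y(z,v)\in\mathbb R^n.\tag{2}$$
The state $z$ includes any auxiliary variables. Each point $q_j\in\mathbb R^{d+1}$ includes a noise level, which may be chosen adaptively. We assume that no two of the maps $Q_j$ are identical, or else drop the repeated call.

The sampler is *smooth*, or *analytic*, if these maps are $C^\infty$, or real-analytic, on their whole domains. Multistep, Runge–Kutta and exponential integrators on fixed grids are analytic. The sampler is *injective on $\mathcal F_L$* if $\Phi_\varepsilon$ is injective for every $\varepsilon\in\mathcal F_L$. It is a *flow on $\mathcal F_L$* if every such $\Phi_\varepsilon$ is a diffeomorphism of $\mathbb R^n$.

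**The cost of inversion.** An inverter receives $y=\Phi_\varepsilon(z)$, evaluates $\varepsilon$ at adaptively chosen points, and must return $z$ exactly. It knows the sampler, and computation between calls is free.

**Definition 1.** $\mathrm{Inv}_L(S)$ is the least number of calls with which a deterministic inverter succeeds for all $z$ and all $\varepsilon\in\mathcal F_L$. The quantity $\mathrm{Inv}^{\rm r}_L(S)$ is the same for randomized inverters that succeed with probability at least $2/3$. Either may be infinite.

Both costs are nondecreasing in $L$, and $\mathrm{Inv}^{\rm r}_L\le\mathrm{Inv}_L$.

**Definition 2.** A sampler is *bidirectionally explicit on $\mathcal F_L$* if there is a permutation $\pi$ with the following property. Over all runs with networks in $\mathcal F_L$, each $q_{\pi(j)}$ is a function of $(y,v_{\pi(1)},\dots,v_{\pi(j-1)})$, and $z$ is a function of $(y,v)$.

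Such a sampler is inverted by its own $N$ calls. For BELM, $\pi$ reverses the order. Other permutations occur in [12], where the stages inside a Runge–Kutta increment keep their order.

**The inversion graph.** For an analytic sampler, regard $z$ and $v$ as independent variables and write
$$A=\partial_vQ,\qquad B=\partial_vY,\qquad C=\partial_zQ,\qquad E=\partial_zY .$$
On the set $U=\{\det E\ne0\}$, define
$$W=A-CE^{-1}B .$$
The block $W_{ji}$ describes how the $j$th query point responds to the $i$th answer when the output is held fixed. The *inversion graph* has vertices $1,\dots,N$, and an edge $i\to j$ whenever $W_{ji}$ is not identically zero on $U$. A loop counts as a cycle.

**Theorem 1.** *Let $0<L\le\infty$, and let $S$ be an analytic $N$-call sampler that is a flow on $\mathcal F_L$.*

*(a) If the inversion graph is acyclic, then $S$ is bidirectionally explicit on $\mathcal F_L$, so $\mathrm{Inv}_L(S)\le N$.*

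*(b) If it has a cycle, then $\mathrm{Inv}^{\rm r}_L(S)=\infty$.*

Within this class, extra calls and randomness never turn a sampler into an exact inversion sampler. For a linear sampler, $W$ is a constant matrix, so the test can be read from the coefficients.

**BELM as the multistep case.**

**Corollary 1.** *For every $L>0$, the method (1) has $\mathrm{Inv}^{\rm r}_L<\infty$ if and only if $a_{i,k}\neq0$ and $b_{i,k}=0$ for all $i$.*

This is the converse of [18, Proposition 2]. It shows, for example, that no bounded number of calls inverts DDIM exactly, however small the Lipschitz bound is. The proofs are in Appendices B.1 and B.2.

## 4 The Worst-Case Cost of Exact Inversion

In this section, we drop analyticity and require invertibility for all of $\mathcal F_\infty$, as BELM provides. Table 1 summarizes the results.

**Table 1.** Deterministic inversion cost of $N$-call samplers.

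| Class of samplers | Cost |
|---|---|
| Method (1) | at most $N$ for BELM with $a_{i,k}\ne0$; otherwise $\infty$ |
| Analytic flows on $\mathcal F_L$ | at most $N$, or $\infty$ |
| Analytic flows on $\mathcal F_\infty$ | at most $N$ |
| Smooth flows on $\mathcal F_\infty$, with $d,n\ge N^2$ | worst case between $\Omega(N^2/\log^2N)$ and $N(N+1)/2$ |
| Smooth samplers injective on $\mathcal F_\infty$, with $n\ge2$ | worst case exactly $N(N+1)/2$ |

### 4.1 Analysis of Injective Samplers

**Theorem 2.** *(a) Every $N$-call sampler that is injective on $\mathcal F_\infty$ satisfies $\mathrm{Inv}_\infty(S)\le N(N+1)/2$. No regularity of the sampler is needed.*

*(b) For all $N,d\ge1$, $n\ge2$ and $L>0$, some smooth $N$-call sampler is injective on $\mathcal F_\infty$ and has $\mathrm{Inv}_L(S)=N(N+1)/2$.*

Part (a) rules out the second alternative in Theorem 1, which gives the following.

**Corollary 2.** *Every analytic flow on $\mathcal F_\infty$ is bidirectionally explicit.*

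### 4.2 Diffeomorphisms That Are Hard to Invert

The sampler in Theorem 2(b) is not surjective. One might therefore hope that Corollary 2 extends to smooth flows. It fails by almost the largest margin that Theorem 2(a) permits.

**Theorem 3.** *There are absolute constants $c_1,c_2,N_*>0$ with the following property. Let $N\ge N_*$, $d,n\ge N^2$ and $L,\delta>0$, and fix a noise level $\sigma_*$. There are smooth samplers $S$ and $S'$ on $\mathbb R^n$, each making at most $N$ calls, all at level $\sigma_*$, such that:*

*(a) For both samplers and every $\varepsilon\in\mathcal F_\infty$, the map $\Phi_\varepsilon$ is a diffeomorphism with Jacobian determinant $1$, and $\sup_z\|\Phi_\varepsilon(z)-z\|\le\delta$.*

*(b) Their inversion costs satisfy*
$$\mathrm{Inv}_L(S)\ge \frac{c_1N^2}{\log^2N},\qquad \mathrm{Inv}^{\rm r}_L(S')\ge N^2\,2^{-c_2\sqrt{\log N}} .$$

### 4.3 Further Consequences for O-BELM

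These lower bounds also apply to accurate samplers.

**Corollary 3.** *Let $N\ge N_*$, $d\ge N^2$ and $L,\delta>0$, and consider O-BELM with $N$ calls on any grid. There is a smooth flow on $\mathcal F_\infty$, with the same state space $\mathbb R^{2d}$ and at most $2N$ calls, such that:*

- *its output is within $\delta$ of the output of O-BELM for every input and every network in $\mathcal F_\infty$;*
- *its Jacobian determinant equals that of O-BELM;*
- *its inversion cost satisfies $\mathrm{Inv}_L\ge c_1N^2/\log^2N$.*

Since $\delta$ is arbitrary, this sampler inherits any error bound of O-BELM up to an arbitrarily small term. The constructions are in Appendix A, and the proofs are in Appendices B.3–B.5.

## 5 Conclusions

For analytic flows, finite-cost exact inversion is equivalent to being bidirectionally explicit, and for explicit linear multistep methods it singles out BELM. Smooth samplers admit a different mechanism, in which the network determines the order of inversion. For samplers injective on all smooth Lipschitz networks, the cost is at most quadratic, and this bound is attained. Limitations are discussed in Appendix C.2.

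## References

[1] A. Ambainis, M. Kokainis, R. Kothari. Nearly optimal separations between communication (or query) complexity and partitions. CCC, 2016. See also R. Kothari, arXiv:1512.01210.

[2] B. Barancikova, D. Shmelev, C. Salvi. Stable and near-reversible diffusion ODE solvers for image editing. arXiv:2605.16399.

[3] Ä. Baumeler, F. Costa, T. C. Ralph, S. Wolf, M. Zych. Reversible time travel with freedom of choice. arXiv:1703.00779.

[4] Z. W. Blasingame, C. Liu. Rex: A family of reversible exponential (stochastic) Runge–Kutta solvers. ICML, 2026.

[5] M. Blum, R. Impagliazzo. Generic oracles and oracle classes. FOCS, 1987.

[6] J. Butcher, A. Hill, T. Norton. Symmetric general linear methods. BIT, 2016.

[7] P. Erdős, L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, 1975.

[8] M. Göös, T. Pitassi, T. Watson. Deterministic communication vs. partition number. FOCS, 2015.

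[9] J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.

[10] S. Hong et al. On exact inversion of DPM-Solvers. CVPR, 2024.

[11] P. Kidger. On neural differential equations. arXiv:2202.02435.

[12] S. McCallum, J. Foster. Efficient, accurate and stable gradients for neural ODEs. arXiv:2410.11648.

[13] S. Rudich. *Limits on the Provable Consequences of One-Way Functions*. PhD thesis, UC Berkeley, 1988.

[14] J. Song, C. Meng, S. Ermon. Denoising diffusion implicit models. ICLR, 2021.

[15] Y. Song et al. Score-based generative modeling through stochastic differential equations. ICLR, 2021.

[16] G. Tardos. Query complexity, or why is it difficult to separate $\mathrm{NP}^A\cap\mathrm{coNP}^A$ from $\mathrm P^A$ by random oracles $A$? Combinatorica, 1989.

[17] B. Wallace, A. Gokul, N. Naik. EDICT: Exact diffusion inversion via coupled transformations. CVPR, 2023.

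[18] F. Wang et al. BELM: Bidirectional explicit linear multi-step sampler for exact inversion in diffusion models. arXiv:2410.07273.

[19] G. Zhang, J. P. Lewis, W. B. Kleijn. Exact diffusion inversion via bidirectional integration approximation. ECCV, 2024.

# Appendix

## A Formulations

### A.1 Cutoffs, Cells and Smooth Switching

Fix smooth functions $\beta,\kappa,\lambda:\mathbb R\to[0,1]$ such that

- $\beta(0)=1$, and $\beta$ vanishes outside $[-\frac13,\frac13]$;
- $\kappa(0)=1$, and $\kappa$ vanishes on $[\frac13,\infty)$;
- $\lambda(1)=1$, and $\lambda$ vanishes on $(-\infty,\frac23]$.

Both constructions read the network at finitely many points $q^c$ of level $\sigma_*$, called *cells*. Choose bump functions $\varphi_c$ with disjoint supports and $\varphi_c(q^c)=1$. The lower bounds use only finitely many networks, each of the form
$$\varepsilon=\sum_c\xi_c\varphi_c .\tag{3}$$
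We place the cells far apart and make the bumps wide in $x$, so that all these networks lie in $\mathcal F_L$. The supports can be arbitrarily thin in $\sigma$. A call to such a network depends on at most one value $\xi_c$, and we give the inverter that whole value.

A *list* is a sequence of smooth query maps as in (2). Its *transcript* consists of $z$ and the answers. The list *computes* a quantity $F(z,\varepsilon)$ if $F$ is a smooth function of the transcript. The *cost* of $F$ is the length of a shortest such list. Lists can be concatenated, so the cost of a tuple is at most the sum of the costs of its entries. The next lemma lets mutually exclusive computations share calls.

**Lemma 1.** *Let $\mathcal P$ be a list, possibly empty, with transcript $\tau$. Let $K_1,\dots,K_a$ be pairwise disjoint closed subsets of its transcript space. Suppose that each $F_i$ is computed by $\mathcal P$ followed by $r$ more calls, and vanishes when $\tau\notin K_i$. Then $(F_1,\dots,F_a)$ is computed by $\mathcal P$ followed by $r$ more calls.*

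*Proof.* Choose pairwise disjoint closed neighborhoods $K_i'$ of the $K_i$. Choose a smooth partition of unity $(\rho_i)$ with $\rho_i=1$ on $K_i'$, and smooth functions $\chi_i$ equal to $1$ on $K_i$ and $0$ outside $K_i'$.

Let $Q^i_j$ and $Y_i$ be the additional query maps and the output map for $F_i$. Use $\sum_i\rho_i(\tau)Q^i_j$ as the $j$th additional query map. If $\tau\in K_i'$, these are the calls for $F_i$, so $\chi_iY_i=\chi_iF_i=F_i$. If $\tau\notin K_i'$, both $\chi_iY_i$ and $F_i$ vanish. ∎

The new query points are convex combinations of the old ones, so they stay at level $\sigma_*$.

### A.2 Formulation of the Injective Sampler

Arrange $N(N+1)/2$ cells in columns $1,\dots,N$, with $j$ cells in column $j$. In this construction, $\xi_c$ denotes the first coordinate of $\varepsilon(q^c)$.

A *certificate* $\theta$ consists of a column $j$, one cell $c_i$ in each column $i\ge j$, and one spare bit. Give the certificates distinct integer codes $\langle\theta\rangle\ge2$. The certificate prescribes the following values $\theta(c)$ on exactly $N$ cells:

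- the value $\langle\theta\rangle$ at $c_j$;
- the value $1$ on the rest of column $j$;
- the value $0$ at $c_{j+1},\dots,c_N$.

Put $g_\theta=\beta(z_1-\langle\theta\rangle)\prod_c\beta(\xi_c-\theta(c))$, where the product runs over these cells. The sampler is
$$y_1=z_1-\sum_\theta\langle\theta\rangle\,\lambda(2g_\theta-e^{z_2}),\qquad y_2=2\sum_\theta g_\theta-e^{z_2},\tag{4}$$
with all other coordinates unchanged.

### A.3 Formulation of the Flow

**The tree.** Fix integers $H,b\ge2$. Build an AND–OR tree whose leaves are cells, with the following levels from the bottom up:

1. one AND level of fan-in $H$;
2. $H$ repetitions of an AND level followed by an OR level, both of fan-in $b$;
3. an AND root of fan-in $H$.

The tree has $M=H^2b^{2H}$ leaves and fewer than $M$ OR nodes. Assume $d,n\ge M$. Assign a state coordinate $z_\nu$, called a *register*, to each OR node $\nu$, and reserve one more coordinate $z_*$. Among the coordinates of $\varepsilon(q^c)$, label one $\xi_c^0$, and label one $\xi_c^\nu$ for each OR node $\nu$.

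A leaf is *true* if $\xi_c^0>\frac12$. This determines a truth value at every node.

**Pointers.** Define *blocking sets* recursively. A leaf blocks itself. An AND node is blocked by a blocking set of any one child. An OR node is blocked by a union of blocking sets, one for each child. A node is false exactly when it has a blocking set of false leaves.

A *pointer* at an OR node $\nu$ is a pair $\theta=(i,\Lambda)$. Here $i$ is a child, and $\Lambda$ is a union of blocking sets, one for each of the other children. Give the pointers distinct positive integer codes $\langle\theta\rangle$, and set
$$\gamma_\theta=\beta(z_\nu-\langle\theta\rangle)\prod_{c\in\Lambda}\kappa(\xi_c^0),\qquad \gamma_i=\sum_{\theta=(i,\Lambda)}\gamma_\theta .$$
At most one $\gamma_\theta$ at $\nu$ is nonzero for any given $z$. Moreover,
$$\gamma_i\ne0\quad\Longrightarrow\quad\text{every child of $\nu$ other than $i$ is false.}\tag{5}$$

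**The map.** Let $\psi$ be a bounded smooth function that fixes $0$ and every code. Each node has three quantities:

- a status $s\in[0,1]$;
- a message $\mu$, with one entry for every OR node in the tree;
- a displacement $w$, with one entry for every OR node in its own subtree.

They are defined as follows, where $i$ and $j$ range over the children:
$$\begin{aligned}
\text{leaf }c:&\quad s=\lambda(\xi_c^0), &&\mu=s\,\big(\psi(\xi_c^\nu)\big)_\nu, &&w\text{ empty};\\
\text{AND}:&\quad s=\prod_is_i, &&\mu=s\sum_i\mu_i, &&w=\Big(w_i\prod_{j<i}\lambda(s_j)\Big)_i;\\
\text{OR }\nu:&\quad s=\sum_i\lambda(\gamma_i)s_i, &&\mu=\sum_i\lambda(\gamma_i)\mu_i, &&w=\Big(\Big(\kappa\big(\textstyle\sum_{j\ne i}\gamma_j\big)w_i\Big)_i,\ \sum_i\mu_i^\nu\Big).
\end{aligned}$$
In the last line, $\sum_i\mu_i^\nu$ is the entry for the register $z_\nu$.

By induction, these quantities are uniformly bounded and depend only on registers in the subtree. Also by induction, $s$ and $\mu$ vanish identically in $z$ at every false node.

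The sampler is
$$\Phi_\varepsilon(z)=z-\hat w(z,\varepsilon),\tag{6}$$
where $\hat w$ equals $w_{\rm root}$ on the registers, $s_{\rm root}$ on $z_*$, and $0$ on all other coordinates.

## B Proofs

### B.1 Proof of Theorem 1

For a run, let $J$ be the block-diagonal matrix of the Jacobians $\partial\varepsilon(q_j)$. The matrix $JA$ is strictly block lower triangular, and the chain rule gives
$$\partial_z\Phi_\varepsilon=E+B(I-JA)^{-1}JC .$$
Taking Schur complements in the two possible ways gives
$$\det\partial_z\Phi_\varepsilon=\Delta(z,v,J):=\det\begin{pmatrix}E&B\\-JC&I-JA\end{pmatrix},\qquad \Delta=\det E\cdot\det(I-JW)\ \text{ on }U.\tag{7}$$
For $\varepsilon=0$ we have $\partial_z\Phi_0=E$. Hence $U$ is nonempty, and by analyticity it is dense.

Now fix $y$, and let $\varepsilon_s\in\mathcal F_L$ be a smooth family of networks. By the implicit function theorem, the run with output $y$ depends smoothly on $s$. Differentiating gives $E\dot z+B\dot v=0$ and $\dot q=C\dot z+A\dot v$. Therefore, on $U$,
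$$\dot q=W\dot v,\qquad \dot v=J\dot q+e,\qquad\text{where } e_i=(\partial_s\varepsilon_s)(q_i).\tag{8}$$

**Part (a).** Choose $\pi$ so that every edge goes from an earlier to a later call in the order $\pi$. For every block-diagonal $J$, the matrix $JW$ is strictly block triangular in that order. Thus $\Delta=\det E$ on $U$, and by continuity everywhere. Since $S$ is a flow, (7) shows that every run lies in $U$.

Take two runs with networks $\varepsilon,\tilde\varepsilon\in\mathcal F_L$ and the same output $y$. Suppose that their answers agree at calls $\pi(1),\dots,\pi(j-1)$. Join them by $\varepsilon_s=(1-s)\varepsilon+s\tilde\varepsilon$ for $0\le s\le1$.

We show by induction on $i\le j$ that $q_{\pi(i)}$ is constant in $s$, and that $v_{\pi(i)}$ is constant if $i<j$. By (8), $\dot q_{\pi(i)}$ is a linear combination of the $\dot v_{\pi(l)}$ with $l<i$, so it vanishes. If $i<j$, the two networks have the same value at this constant point. Hence $v_{\pi(i)}=\varepsilon_s(q_{\pi(i)})$ is constant too.

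It follows that $q_{\pi(j)}$ is determined by $y$ and the preceding answers. If all $N$ answers agree, the same induction gives $\dot v=0$. Then $E\dot z=0$, so the inputs agree.

**Part (b).** Let $\Gamma$ be the vertex set of a simple cycle, and let $j^-$ denote the predecessor of $j$ on it. We construct a binary tree of networks in which every branching changes the preimage of one fixed output.

*Step 1: runs with distinct query points.* Let $O_j$ be the set of partial transcripts $(z,v_1,\dots,v_j)$ that arise from networks in $\mathcal F_L$ and have distinct points $q_1,\dots,q_j$.

This set is open. Indeed, suppose that $\varepsilon$ realizes one of its elements. A nearby transcript, with query points $q_i'$ and answers $v_i'$, is realized by
$$\varepsilon+\sum_i\big(v_i'-\varepsilon(q_i')\big)\varphi_i ,$$
where the $\varphi_i$ are fixed bumps with disjoint supports, equal to $1$ near $q_i$.

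The set $O_j$ is also nonempty, by induction from $O_0=\mathbb R^n$. The finitely many analytic maps $Q_j-Q_i$, for $i<j$, are not identically zero. They are therefore all nonzero at some point of the nonempty open set $O_{j-1}$.

*Step 2: a regular network.* For a run in $U$, equation (7) shows that $I-JW$ is invertible, and hence so is $I-WJ$. Put
$$P=(I-WJ)^{-1}W .$$
Call a run *regular* if it lies in $U$, has distinct query points, and satisfies $P_{j,j^-}\neq0$ for all $j\in\Gamma$.

By Step 1 and analyticity, some run in $U$ has distinct query points and satisfies $W_{j,j^-}\ne0$ for all $j\in\Gamma$. Small perturbations of the network that vanish at these points leave the run unchanged, and move $J$ over an open set of block-diagonal matrices. The entries of $P$ are rational in $J$, and $P=W$ at $J=0$. Hence one such perturbation makes the run regular.

Fix the output $y$ of this run. From now on, a network is called regular if its run with output $y$ is regular.

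*Step 3: branching.* Let $\varepsilon$ be regular. Let $\mathcal O$ be an open set containing its points $q_j$ for $j\in\Gamma$, and let $Z$ be an open set containing its input $z$. We claim that there is a regular network $\tilde\varepsilon\in\mathcal F_L$ such that

- $\tilde\varepsilon=\varepsilon$ outside $\mathcal O$;
- its points $\tilde q_j$, for $j\in\Gamma$, lie in $\mathcal O\setminus\{q_i:i\in\Gamma\}$;
- its input $\tilde z$ lies in $Z\setminus\{z\}$.

To see this, set $\varepsilon_s=\varepsilon+s\sum_{i\in\Gamma}e_i\varphi_i$. Here $\varphi_i$ is a bump supported in $\mathcal O$ that equals $1$ at $q_i$ and vanishes at the other query points. Put $e_i=0$ for $i\notin\Gamma$. By (8), $\dot q=Pe$ at $s=0$.

For each $j\in\Gamma$, the condition $(Pe)_j=0$ defines a proper subspace of the allowed vectors $e$. Choose $e$ outside all these subspaces, so that $\dot q_j\ne0$ for every $j\in\Gamma$.

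We also have $\dot z\ne0$. Otherwise, with $j=\min\Gamma$, induction along (2) would give $\dot q_i=0$ and $\dot v_i=0$ for all $i<j$, and then $\dot q_j=0$. Regularity is an open condition in $s$, so any sufficiently small $s\ne0$ proves the claim.

*Step 4: the hard distribution.* Suppose that an inverter makes at most $T$ calls, and put $\ell=8T+2$. We attach a triple $(\varepsilon_\alpha,\mathcal O_\alpha,Z_\alpha)$ to every binary word $\alpha$ of length at most $\ell$. Start with a regular network and the whole spaces.

Given the triple for $\alpha$, let $\varepsilon_{\alpha0}=\varepsilon_\alpha$, and obtain $\varepsilon_{\alpha1}$ from Step 3. Choose disjoint open sets $\mathcal O_{\alpha0},\mathcal O_{\alpha1}\subset\mathcal O_\alpha$ around their respective cycle points. Choose disjoint open sets $Z_{\alpha0},Z_{\alpha1}\subset Z_\alpha$ around their inputs. Every descendant of $\alpha$ equals $\varepsilon_\alpha$ outside $\mathcal O_\alpha$. Different words of length $\ell$ give different preimages of $y$.

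Choose a uniformly random word of length $\ell$, and reveal its bits only as needed. To answer a call at $q$, reveal further bits until the known prefix $\alpha$ satisfies $q\notin\mathcal O_\alpha$ or is complete. The answer is then $\varepsilon_\alpha(q)$.

Each new bit ends this process with probability at least $1/2$, because sibling sets are disjoint. The expected total number of revealed bits is thus at most $2T$. By Markov's inequality, at least two bits stay hidden with probability greater than $3/4$. In that event, at least four preimages remain equally likely. The success probability is therefore at most $\frac14+\frac14<\frac23$. ∎

### B.2 Proof of Corollary 1

Sufficiency follows by solving (1) for $x_{i-1+k}$.

For necessity, finite cost implies injectivity, since two different inputs cannot both be returned with probability $2/3$. For $\varepsilon=0$, the sampler is linear with determinant $\pm\prod_ia_{i,k}^d$. Hence all $a_{i,k}$ are nonzero.

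For sufficiently small $L'\le L$, every $\Phi_\varepsilon$ with $\varepsilon\in\mathcal F_{L'}$ is a smooth perturbation of this invertible linear map with small Lipschitz constant. By the contraction principle, the sampler is a flow on $\mathcal F_{L'}$. Its calls are distinct because their noise levels are distinct.

Write $v_l$ for the answer at $x_l$. Hold $y=(x_0,\dots,x_{k-1})$ fixed, treat the answers as free variables, and solve (1) in increasing order of $i$. Each $x_l$ then involves only answers with index at most $l$. In particular,
$$\frac{\partial x_{i-1+k}}{\partial v_{i-1+k}}=-\frac{b_{i,k}h_{i-1+k}}{a_{i,k}}\,I .$$
If $b_{i,k}\ne0$, the inversion graph has a loop. Theorem 1(b) then gives $\mathrm{Inv}^{\rm r}_L\ge\mathrm{Inv}^{\rm r}_{L'}=\infty$. ∎

### B.3 Proof of Theorem 2

**Part (a).** Fix $y$. A *witness* is a run with output $y$, recorded as its input and its table of at most $N$ query–answer pairs.

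Two distinct witnesses must prescribe different answers at some common point. Otherwise one network in $\mathcal F_\infty$ would match both tables. Injectivity would make the inputs equal, and then the runs would be equal.

Call a witness *alive* if it agrees with all answers received so far. The true witness is always alive. In each round, choose a live witness and query its unread points. If it stays alive, return its input, which is correct by injectivity.

Suppose that a round fails. Every surviving witness conflicts with the chosen one at some point. That point was unread before the round, because both witnesses were alive, and it has now been read.

After $r$ failed rounds, every live witness therefore has at least $r$ of its points read. The next round costs at most $N-r$ calls, and round $N+1$ cannot fail. The total is at most $N+(N-1)+\dots+1$.

**Part (b).** Consider the sampler (4). The terms indexed by $\theta$ have cost at most $N$, and vanish unless $|z_1-\langle\theta\rangle|\le\frac13$. By Lemma 1, the sampler is smooth and needs at most $N$ calls.

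Any two distinct certificates prescribe different integers at some cell. If their columns are $j<j'$, the first prescribes a zero in column $j'$, where the second prescribes only nonzero values. If their columns are equal, the code of the first is not prescribed anywhere by the second.

For a fixed network, at most one $g_\theta$ is therefore not identically zero. If there is none, (4) is clearly injective. Otherwise $y_1=z_1-\langle\theta\rangle\lambda(y_2)$ determines $z_1$, and then $y_2$ determines $z_2$. Thus the sampler is injective on $\mathcal F_\infty$.

If a network has exactly the values prescribed by $\theta$, it maps $(\langle\theta\rangle,0,\dots,0)$ to $y=(0,1,0,\dots,0)$. Give this $y$ to a deterministic inverter, and use networks of the form (3) along the first coordinate axis. Answer $1$ at each newly read cell, unless it is the last unread cell of its column, in which case answer $0$.

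Suppose that the inverter stops before reading all cells. Continue answering by the same rule until only one cell $c$ remains, say in column $j$. The rest of column $j$ contains ones, and every other column contains a zero. Hence two certificates with $c_j=c$, differing only in the spare bit, are both consistent with the answers. They give different preimages of $y$, so the inverter fails on one of them.

All $N(N+1)/2$ cells must therefore be read, and part (a) gives equality. ∎

### B.4 Proof of Theorem 3

We show that (6) is invertible, bound its number of calls, and then prove the lower bounds.

**Lemma 2.** *For every network, (6) is a diffeomorphism with Jacobian determinant $1$.*

*Proof.* Fix the network. We show by induction that the registers in each subtree can be ordered so that every entry of $w$ depends only on earlier registers.

At an AND node, concatenate the orders of the children. At an OR node $\nu$, put the true children first, then $z_\nu$, then the false children. This order works for three reasons.

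- If child $i$ is true, (5) gives $\gamma_j\equiv0$ for $j\ne i$. Its block is therefore exactly $w_i$.
- The entry for $z_\nu$ involves only true children, since false children have zero message.
- The block of a false child depends only on $z_\nu$ and its own $w_i$.

Finally, put $z_*$ last. In this order the map (6) is unit triangular, and successive substitution gives a smooth inverse. ∎

**Lemma 3.** *The map (6) is computed by a smooth list of at most $N_0=6H^2b^{H+1}$ calls.*

*Proof.* For a node, let $p$ bound the cost of $(s,\mu,sw)$, let $u$ bound the cost of $w$, and let $m$ be the common size of its blocking sets. We write primes for the corresponding quantities at its parent.

*AND nodes of fan-in $a$.* Concatenate the children's lists for $(s_i,\mu_i,s_iw_i)$. This list $\mathcal P$ has length $ap$ and computes the parent's $(s,\mu,sw)$.

The function $\eta(r)=(1-\kappa(r))/r$ extends smoothly to $r=0$, and
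$$w_i=\eta(s_i)\,s_iw_i+\kappa(s_i)\,w_i .$$
To obtain the parent's $w$, it therefore remains to compute
$$F_i=\kappa(s_i)\,w_i\prod_{j<i}\lambda(s_j) .$$
Each $F_i$ needs at most $u$ further calls. It vanishes outside the closed set
$$K_i=\{s_i\le\tfrac13\text{ and } s_j\ge\tfrac23\text{ for all }j<i\},$$
and these sets are pairwise disjoint. Lemma 1 gives
$$p'\le ap,\qquad u'\le ap+u,\qquad m'=m.\tag{9}$$

*OR nodes.* Let $\theta=(i,\Lambda)$ be a pointer at $\nu$, and suppose that $\lambda(\gamma_\theta)\ne0$. Then $\gamma_i>\frac23$ and all other $\gamma_j$ vanish. So block $i$ of $w$ equals $w_i$, and the blocks of the other children are zero. By (5), the entry for $z_\nu$ equals $\mu_i^\nu$.

The parent's $(s,\mu,sw)$ is thus assembled linearly from the quantities
$$F_\theta=\lambda(\gamma_\theta)\,\big(s_i,\ \mu_i,\ s_iw_i,\ s_i\mu_i^\nu\big).$$
Each has cost at most $p+(b-1)m$, and vanishes unless $|z_\nu-\langle\theta\rangle|\le\frac13$. By Lemma 1, they have this cost jointly. The same lemma computes all $\gamma_\theta$ with $(b-1)m$ calls. Adding the lists for all $w_i$ and $\mu_i$ gives $w$. Hence
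$$p'\le p+(b-1)m,\qquad u'\le b(p+u)+(b-1)m,\qquad m'=bm.\tag{10}$$

*The recursion.* Above the bottom AND level we have $p_0=H$, $u_0=0$ and $m_0=1$. After $h$ pairs of levels, (9) and (10) give $m_h=b^h$ and
$$p_h\le bp_{h-1}+b^h,\qquad u_h\le bu_{h-1}+2b^2p_{h-1}+b^h .$$
The first inequality gives $p_h\le(H+h)b^h$. The second then shows that $u_h/b^h$ increases by at most $2b(2H-1)+1\le4bH$ at each step. Thus $u_H\le4H^2b^{H+1}$.

By (9), the pair $(s_{\rm root},w_{\rm root})$ has cost at most $2Hp_H+u_H\le6H^2b^{H+1}$. ∎

**The hard networks.** Let each internal node choose a *favorite* child. The *pivot* of a node is the leaf reached from it by following favorites.

Give the root a truth value $t\in\{0,1\}$, and assign values downward. A favorite child inherits its parent's value. Every other child is true below an AND node and false below an OR node. These values are consistent with the gates. Set $\xi_c^0\in\{0,1\}$ accordingly.

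Let $\nu$ be a true OR node with favorite $i$. Its other children are false. Following favorites at their false AND nodes gives blocking sets of false leaves, and hence a pointer $\theta_\nu=(i,\Lambda)$. Set $\xi_c^\nu=\langle\theta_\nu\rangle$ at the pivot $c$ of $\nu$. Set all remaining entries to zero, and define the network by (3).

Changing $t$ changes only the value $\xi_c$ at the root's pivot.

**Lemma 4.** *For these networks, the preimage of $0$ under (6) has $z_*=t$.*

*Proof.* The preimage satisfies $z=\hat w$, so $z_*=s_{\rm root}$. This is zero if $t=0$.

For $t=1$, we prove the following statement by induction on height. Suppose that a node is true, has pivot $c$, and the registers in its subtree equal its displacement $w$. Then $s=1$, and $\mu^\rho=\xi_c^\rho$ for each OR node $\rho$ strictly above it.

This is immediate for a leaf.

At a true AND node, all children are true. The first block is $w_1$, so $s_1=1$ by induction. The second block is then $w_2$, so $s_2=1$, and so on. Only the pivot of the favorite child can have a nonzero entry for an ancestor $\rho$. This gives the statement about $\mu$.

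At a true OR node $\nu$, the favorite $i$ is the only true child. Its block is $w_i$, so induction applies to it. We obtain $z_\nu=\mu_i^\nu=\langle\theta_\nu\rangle$, and hence $\gamma_i=1$. Therefore $s=1$ and $\mu=\mu_i$. ∎

**A search game.** For a leaf $c$, let $\mathrm{top}(c)$ be the highest node whose pivot is $c$. A *probe* of $c$ reveals $\mathrm{top}(c)$ and all favorites in the subtree of that node.

Unless $c$ is the root's pivot, this information determines $\xi_c$. Indeed, the truth value of $\mathrm{top}(c)$ is determined by the type of its parent, and the pointers stored at $c$ concern only that subtree. Until it reads the root's pivot, an inverter can therefore be simulated with one probe per call.

**Lemma 5.** *Consider this game on a tree whose fan-in is constant on each level.*

*(a) For every deterministic strategy making fewer probes than there are leaves, some choice of favorites leaves the root's pivot unprobed.*

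*(b) If the favorites are independent and uniform, any randomized strategy with boundedly many probes finds the root's pivot with probability at most $\mathbb E[\text{number of probes}]/R$. Here $R$ is the product of $(a+1)/2$ over the fan-ins $a$ of the levels.*

*Proof.* (a) At each node, let the favorite be the child containing the last leaf to be probed in that subtree. This can be decided during the game. When a new leaf $c$ is probed, $\mathrm{top}(c)$ is the highest node above or equal to $c$ whose leaves have now all been probed. All favorites below that node are already fixed. After the strategy stops, complete the order of probes arbitrarily. The root's pivot is the last leaf in this order.

(b) Use induction on height; the case of a single leaf is immediate. We may assume that the strategy stops on finding the root's pivot. Let the root have $a$ children, and let $X$ count the children whose pivots are probed.

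Fix a child, and condition on all favorites chosen by nodes outside its subtree, including the root. The strategy then induces a strategy for the game on that subtree. Apply the induction hypothesis and sum over the children. With $R'=2R/(a+1)$, we get
$$\mathbb EX\le\mathbb E[\text{number of probes}]/R' .$$

Next, condition on the strategy's randomness and on all favorites except the root's. Let $k\le a$ be the number of child pivots that the strategy would find if each were reported not to be the root's pivot. The actual execution agrees with this one until the root's pivot is found. So the conditional success probability is $k/a$, and the conditional mean of $X$ is
$$\frac{1+\dots+k+(a-k)k}{a}=\frac ka\Big(a-\frac{k-1}2\Big)\ge\frac ka\cdot\frac{a+1}2 .$$
Averaging and combining the two bounds proves (b). ∎

**Completion of the proof.** Give the inverter $y=0$. By Lemma 4 it must determine $t$, which affects only the root's pivot. Lemma 5(a) gives
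$$\mathrm{Inv}_L\ge M .$$

For a randomized inverter, the executions for $t=0$ and $t=1$ agree until that pivot is read. Their probabilities of returning $z_*=1$ differ by at least $1/3$. The pivot must therefore be read with probability at least $1/3$. The tree has $2H+2$ internal levels, so Lemma 5(b) gives
$$\mathrm{Inv}_L^{\rm r}\ge R/3\ge M\,2^{-2H-2}/3 .$$

For $S$, take $b=2$ and the largest $H$ with $N_0=12H^22^H\le N$. Then $N\le8N_0$ and $H\le\log_2N$, so
$$M=\frac{N_0^2}{144H^2}=\Omega\Big(\frac{N^2}{\log^2N}\Big).$$

For $S'$, take $b=2^H$ and the largest $H$ with $N_0=6H^22^{H^2+H}\le N$. Then $N\le N_02^{O(H)}$ and $H\le\sqrt{\log_2N}$. Since $M=H^22^{2H^2}$, we obtain $R/3\ge N^22^{-O(\sqrt{\log N})}$.

In both cases $M\le N_0^2\le N^2$, so the assumed dimensions suffice. Finally, replace (6) by $z-\delta'\hat w(z/\delta',\varepsilon)$. This is a conjugation by a scaling, which preserves the determinant and both inversion costs. Since $\hat w$ is uniformly bounded, a sufficiently small $\delta'$ gives the bound $\delta$ in part (a). ∎

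### B.5 Proof of Corollary 3

O-BELM is a smooth flow on $\mathcal F_\infty$ with state space $\mathbb R^{2d}$. Apply the sampler $S$ of Theorem 3 to its output, with $n=2d$ and a level $\sigma_*$ outside the grid. The first two assertions follow from Theorem 3(a).

Choose the bumps in (3) to vanish at all grid levels. For all the hard networks, O-BELM is then the same known invertible linear map. On these networks, an inverter for the composition gives an inverter for $S$ with no additional calls. The lower bound from Appendix B.4 therefore applies. ∎

## C Discussions

### C.1 Other Inversion and Query Results

Kidger [11] distinguishes solvers that are reversed by iteration from those reversed in closed form. Theorem 1 turns this distinction into a lower bound against all black-box inverters. Butcher, Hill and Norton [6] study a different obstruction to explicitness, for symmetric general linear methods without parasitism. Our results assume no symmetry.

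The proof of Theorem 2(a) is the certificate argument of Blum and Impagliazzo [5] and Tardos [16], which Rudich [13] applied to black-box permutations. The certificates in Appendix A.2 combine the pointer idea of Göös, Pitassi and Watson [8] with the triangular intersecting family familiar from [7].

Alternating AND gates with certified OR gates comes from Ambainis, Kokainis and Kothari [1]. They separate decision tree complexity from subcube partition complexity by a power $2-o(1)$. Their alphabet is Boolean, while ours is large, so the lower-order factors are not directly comparable. A subcube partition allows each certificate to be checked cheaply. Theorem 3 also needs a cheaply computed diffeomorphism at every input, including inputs between the codes and networks with invalid pointers. Lemmas 2 and 3 provide this.

Equations that have a unique solution without a fixed order of dependence also appear as process functions in the study of causal order [3]. The network-dependent order in Lemma 2 is a smooth instance of that phenomenon.

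### C.2 Limitations

The results count network evaluations in exact arithmetic. Theorem 1(b) does not restrict approximate inversion by iteration, and the upper bounds do not control the computation between calls. The networks range over Lipschitz classes, as in the exact inversion guarantee of BELM. We prove no lower bound restricted to exact scores of data distributions or to one trained network.

The samplers of Appendix A are designed to be hard to invert and are not proposals for practical use. The flow construction needs dimension growing with $N$. We do not know whether that requirement, or the factor $\log^2N$ in Theorem 3, can be removed.
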